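# Global Convergence of Trust Region Methods for Nonsmooth Optimization without Uniformly Accurate Models

Claude

*Autonomous unpublished manuscript*

**Key Words:** nonsmooth optimization, trust region methods, global convergence, radius update, semialgebraic functions

**Abbreviated Title:** Trust Region Methods without Uniform Models

## Abstract

Dennis, Li and Tapia asserted that all accumulation points of a basic trust region (TR) algorithm are stationary if each local model is a first-order approximation, with no uniformity from one point to another. We show that this fails for their radius update, even for convex piecewise affine data. Later theories require uniformly accurate models. We do without uniformity and determine exactly what must be required of the radii instead.

Let the objective be regular, the models jointly continuous, and the parameter set compact. For models that are convex up to a bounded quadratic term, a sequence of radii guarantees stationarity of all accumulation points if and only if it does not tend to zero or its accepted terms have an infinite sum. Arbitrarily rare restarts of the radius therefore suffice. A second necessary and sufficient condition covers nonconvex models. For the first class of models we also characterize the monotone expansion rules that guarantee convergence on piecewise affine problems, on semialgebraic problems, and on all problems. In the first two cases no restart is needed. The sufficiency results extend, with a suitable notion of critical point, to objectives that are only continuous.

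## 1 Introduction

We study trust region (TR) methods for the problem

$$\min f(x), \tag{1}$$

where $f:R^n\to R$ is continuous. Fix a norm on $R^n$ and a starting point $x_0$, and let $L_0=\{x \mid f(x)\le f(x_0)\}$. Let $P\subset R^l$ be a set of parameters. To each pair $z=(x,p)$ in $Z=L_0\times P$ belongs a local model $m(z)(s)$ of $f(x+s)$, with $m(z)(0)=f(x)$. The best reduction that it predicts within the radius $\delta$ is

$$\pi(z,\delta)=\sup_{\|s\|\le\delta}\,[f(x)-m(z)(s)]. \tag{2}$$

Given $c_0,\rho_0\in(0,1)$ and $\tau\in(0,1]$, iteration $k$ of the basic TR algorithm of Dennis, Li and Tapia [6] is as follows.

**STEP 1:** Find $s_k$ with $\|s_k\|\le\delta_k$ and
$$pred_k=f(x_k)-m(x_k,p_k)(s_k)\ \ge\ \tau\,\pi((x_k,p_k),\delta_k). \tag{3}$$
Stop if $pred_k=0$.

**STEP 2:** Compute $ared_k=f(x_k)-f(x_k+s_k)$ and $r_k=ared_k/pred_k$.

**STEP 3:** If $r_k\le c_0$, keep $x_k$ and $p_k$ and put $\delta_{k+1}=\rho_0\delta_k$. Otherwise the iteration is *successful*: put $x_{k+1}=x_k+s_k$ and choose $p_{k+1}\in P$ and $\delta_{k+1}>0$.

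In [6] the radius after a success is given by the classical rule

$$\delta_{k+1}=\delta_k\ \text{ if } r_k\le c_1,\qquad \delta_{k+1}=\rho_1\delta_k\ \text{ if } r_k>c_1, \tag{4}$$

where $c_0<c_1<1<\rho_1$. The main result of that paper, its Theorem 4.3, says that all accumulation points are stationary. Its attraction is that the accuracy condition

$$f(x+s)-m(z)(s)=o(\|s\|)\quad\text{for each fixed } z\in Z \tag{5}$$

is imposed at one point at a time. However, the proof of Theorem 4.1 in [6] uses (5) uniformly on a neighborhood. We shall see that the main result is false as stated.

The general convergence theorems known to us assume some form of this uniformity. This is the case for Qi and Sun [12], for the *strict* models of Apkarian, Noll and Ravanbod [1] and Noll [10], and for the remainder condition of Christof, De los Reyes and Meyer [4]. Examples of convergence to a nonstationary point appear in [1] and [4]. They use the model $f(x)+f^\circ(x;s)$, which is discontinuous in $x$ and so lies outside the assumptions of [6].

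Restarting the radius above a fixed level after *every* success is a familiar device, used for example in [9] and [4]. Manns [8] documents its cost and removes it under quantitative estimates on the reductions. For smooth objectives, Rieussec and Bastin [13] give sufficient conditions on general radius updates.

We keep the pointwise condition (5) and ask which radii give convergence. Divide a run into *stages* $j=0,1,\dots$, each consisting of the unsuccessful iterations at one point and the success that ends them. Let $y_j$ be the iterate of stage $j$ and $z_j\in Z$ its pair. Let $D_j$ be its first radius and $d_j$ its accepted radius. A *record* is any infinite sequence of positive pairs $(D_j,d_j)$ with $d_j\in\{D_j,\rho_0D_j,\rho_0^2D_j,\dots\}$. Put

$$\Lambda(\beta)=\sup\Big\{\sum_{j\in I}d_j \;\Big|\; I \text{ is a finite set of consecutive indices and } D_j<\beta \text{ on } I\Big\},$$

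where $I$ may be empty. We use two conditions on a record:

- **(R1)** $\limsup_j D_j>0$ or $\sum_j d_j=\infty$.
- **(R2)** $\limsup_j D_j>0$ and $\Lambda(\beta)\to0$ as $\beta\downarrow0$.

Suppose that the assumptions of [6] hold, with $P$ compact and $m$ jointly continuous in $(z,s)$. Our results are then the following.

1. For models that are convex up to a bounded quadratic term, a record guarantees that all accumulation points are stationary if and only if it satisfies (R1). For arbitrary models, it does so if and only if it satisfies (R2). See Theorems 4.4 and 4.5.

2. Let $\gamma$ be nondecreasing with $\gamma(t)\ge t$. For models that are convex up to a bounded quadratic term, the rule $D_{j+1}\ge\gamma(d_j)$ gives this guarantee on a class of problems exactly under the condition in the table. See Theorem 4.8.

| Class of problems | Necessary and sufficient condition |
|---|---|
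| piecewise affine | $\limsup_{t\downarrow0}\gamma(t)/t=\infty$ |
| semialgebraic | $\limsup_{t\downarrow0}\gamma(t)/t^\theta=\infty$ for every $\theta>0$ |
| all | $\lim_{t\downarrow0}\gamma(t)>0$ |

We prove sufficiency under weaker assumptions, stated in §2, which also cover strict models and do not require $f$ to be Lipschitz. Three families of models are examined in §3. The convergence analysis is in §4, and §5 comments on its scope.

## 2 Assumptions

### 2.1 Notation and Terminology

If $f$ is Lipschitz near $x$, then $f^\circ(x;\xi)$ and $\partial f(x)$ denote Clarke's generalized directional derivative and generalized gradient. The point $x$ is *stationary* if $0\in\partial f(x)$. The function is *regular* at $x$ if it is Lipschitz near $x$ and the one-sided derivative $f'(x;\xi)$ exists and equals $f^\circ(x;\xi)$ for all $\xi$. For any $f$, the point $x$ is *Fréchet stationary* if

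$$\liminf_{s\to0}\frac{f(x+s)-f(x)}{\|s\|}\ge0 .$$

The amount by which a model can overstate a reduction is

$$e(z,\delta)=\sup_{\|s\|\le\delta}\,[f(x+s)-m(z)(s)].$$

Both $\pi$ and $e$ are nonnegative and nondecreasing in $\delta$. Neighborhoods are taken relative to $Z$ or $L_0$.

**Definition 2.1** *A pair $z\in Z$ is critical if $\pi(z,\delta)/\delta\to0$ as $\delta\downarrow0$. A point $x\in L_0$ is critical if $(x,p)$ is critical for some $p\in P$.*

**Definition 2.2** *A problem consists of $f$, $m$, $P$, $x_0$ and the norm. It is semialgebraic if $P$ and the graphs of $f$, $m$ and the norm are semialgebraic sets. It is piecewise affine if these sets are semilinear, that is, finite unions of sets defined by finitely many strict or weak affine inequalities.*

### 2.2 Assumptions on the Objective and the Models

**Assumption 2.1:** $f$ is continuous. For each $z\in Z$, $m(z)(0)=f(x)$ and $m(z)$ is bounded below on bounded sets.

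**Assumption 2.2:** For each $\delta>0$, $\pi(\cdot,\delta)$ is lower semicontinuous on $Z$.

**Assumption 2.3:** For each $z\in Z$ and $\varepsilon>0$ there is $\bar\delta>0$ with the following property. For every $\delta\in(0,\bar\delta]$ there is a neighborhood $U$ of $z$ on which $e(\cdot,\delta)\le\varepsilon\delta$.

**Assumption 2.4:** $P$ is compact.

The next assumption is used only in some results. It is a form of the subhomogeneity condition of Qi and Sun [12].

**Assumption 2.5:** There is $\kappa\ge0$ such that $\pi(z,\lambda\delta)\ge\lambda[\pi(z,\delta)-\kappa\delta^2]$ for all $z\in Z$ and $\lambda,\delta\in(0,1]$.

In Assumption 2.3 the neighborhood $U$ may shrink as $\delta\downarrow0$. We call the models *strict* if $U$ can always be chosen independently of $\delta$. Strictness is the uniformity that we avoid.

### 2.3 Conditions That Imply the Assumptions

The assumptions of [6] are these:

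- (D1) $f$ is regular on $L_0$.
- (D2) Each $m(z)$ is regular on $R^n$.
- (D3) $m(z)(0)=f(x)$ and $m(z)^\circ(0;\cdot)=f^\circ(x;\cdot)$.
- (D4) For each $s$, $m(z)(s)$ is continuous in $z$.
- (D5) $P$ is bounded.

Given (D1) and (D2), condition (D3) is equivalent to (5); see [6, Lemma 2.13].

**Definition 2.3** *A problem is regular if $f$ is continuous, (D1)–(D3) hold, $P$ is compact, and $m$ is continuous on $Z\times R^n$.*

A regular problem satisfies (D1)–(D5). Closedness of $P$ is implicit in [6], where the model is evaluated at a limit of parameters. For convex models and compact $P$, joint continuity follows from (D4) by [14, Theorem 10.7]. For general models it cannot be replaced by (D4), as the remark after Theorem 4.5 shows.

**Lemma 2.4**

1. *Let $f$ and $m$ be continuous, with $m(z)(0)=f(x)$, and let (5) hold. Then Assumptions 2.1–2.3 hold, and a point of $L_0$ is critical if and only if it is Fréchet stationary.*
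2. *A regular problem satisfies Assumptions 2.1–2.4. Its critical points are the stationary points in $L_0$, and they form a closed set.*
3. *Assumption 2.5 holds if $m(z)(s)=\tilde m(z)(s)+\frac12s^TB(z)s$, where $\tilde m(z)$ is convex, $\tilde m(z)(0)=f(x)$, and $B$ is bounded.*

*Proof.* 1. The functions $\pi(\cdot,\delta)$ and $e(\cdot,\delta)$ are maxima of continuous functions over a fixed compact set, so they are continuous. By (5), $e(z,\delta)=o(\delta)$ for each $z$. This gives Assumptions 2.1–2.3. Also by (5), $\pi(z,\delta)$ differs by $o(\delta)$ from $\sup_{\|s\|\le\delta}[f(x)-f(x+s)]$. The last quantity is $o(\delta)$ exactly when $x$ is Fréchet stationary.

2. Part 1 applies. For a locally Lipschitz and directionally differentiable function, Fréchet stationarity means $f'(x;\cdot)\ge0$. By regularity this is equivalent to $f^\circ(x;\cdot)\ge0$, that is, to $0\in\partial f(x)$. The set is closed because $L_0$ is closed and $f^\circ(\cdot;\xi)$ is upper semicontinuous.

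3. Convexity gives
$$f(x)-m(z)(\lambda s)\ge\lambda[f(x)-m(z)(s)]+\tfrac12\lambda(1-\lambda)s^TB(z)s .$$
Choose $\kappa$ with $|s^TB(z)s|\le2\kappa\|s\|^2$ for all $z$ and $s$, and take the supremum over $\|s\|\le\delta$. □

## 3 Case Studies

### 3.1 Strict Models

For locally Lipschitz $f$, Apkarian, Noll and Ravanbod [1] consider functions $\phi(y,x)$ that are convex in $y$ and jointly upper semicontinuous, with $\phi(x,x)=f(x)$ and $\partial_1\phi(x,x)\subset\partial f(x)$. Their strictness axiom requires $f(y)\le\phi(y,x)+o(\|y-x\|)$ as $x$ and $y$ tend to a common limit.

Let $m(x,B)(s)=\phi(x+s,x)+\frac12s^TBs$, with $B$ in a compact set. Assumption 2.2 holds because a supremum of lower semicontinuous functions is lower semicontinuous. The models are strict in our sense, and Lemma 2.4 gives Assumption 2.5. Thus Assumptions 2.1–2.5 hold. At a critical point $0\in\partial_1\phi(x,x)$, so the point is stationary. The convex composite models in the case studies of [6] are of this kind.

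### 3.2 Minimax Problems with Inexact Values

Let $f=\max_{1\le i\le q}f_i$, where $q\ge2$ and each $f_i$ is continuously differentiable. Suppose that the gaps $a_i(x)=f(x)-f_i(x)$ enter the model only up to a factor $W\ge1$, as when inactive functions are evaluated roughly. The model is

$$m(x,p)(s)=f(x)+\max_i\,[\nabla f_i(x)^Ts-w_ia_i(x)]+\tfrac12s^TBs, \tag{6}$$

where $p=(w,B)$, $w\in[1/W,W]^q$, and $B$ lies in a compact set. We write $\|\cdot\|_*$ for the dual norm.

**Lemma 3.1** *This problem is regular and satisfies Assumption 2.5. If $K\subset L_0$ is compact and $\|\nabla f_i\|_*\le L$ on $K$ for all $i$, then, uniformly on $K\times P$,*

$$e(z,\delta)\le(W-1)\max\{a_i(x)\mid a_i(x)\le2L\delta\}+o(\delta). \tag{7}$$

*Proof.* Uniformly for $x\in K$,
$$f(x+s)=f(x)+\max_i\,[\nabla f_i(x)^Ts-a_i(x)]+o(\|s\|).$$
For fixed $x$ and small $s$, this maximum and the one in (6) are attained only where $a_i(x)=0$. Hence (5) holds. Maxima of finitely many continuously differentiable functions are regular, so the problem is regular. Lemma 2.4 gives Assumption 2.5.

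Let $\|s\|\le\delta$ and let $i$ attain the maximum in the last display. Some gap is zero, so the maximum is at least $-L\delta$, and therefore $a_i(x)\le2L\delta$. Bounding the maximum in (6) from below by its $i$-th term gives (7). □

For $W>1$ these models need not be strict. Take $f(x)=\max\{x,-x\}$ on $R$, $w=(W,W)$ and $B=0$. At $x>0$ the step $s=-2x$ shows that $e(z,2x)\ge2x\min\{1,W-1\}$.

### 3.3 A Convex Model That Flattens a Kink

Give $R^2$ the $l_\infty$ norm, write $x=(u,v)$, and let

$$f(u,v)=2|u|+|v|.$$

Its level sets are bounded and its only stationary point is the origin. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous with $\omega(0)=0$. Let $J(u)$ be the closed interval with endpoints $0$ and $-\mathrm{sign}(u)\,\omega(|u|)$. With $P$ a single point, put

$$m(x)(s)=2\,\mathrm{dist}(u+s_1,J(u))+|v+s_2|. \tag{8}$$

This model is jointly continuous and convex in $s$. It equals $f(x+s)$ when $|s_1|\le|u|$, and for all $s$ when $u=0$. The problem is therefore regular and satisfies Assumption 2.5.

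The iterates constructed next zigzag across a kink, as in the example of [1]. Here, however, the model is continuous and the radii are prescribed.

**Lemma 3.2** *Let $c_1\in(c_0,1)$ and $\mu=(1-c_1)/4$. Let a record satisfy $D_j\to0$ and $\sum d_j<\infty$. Put $u_j=(-1)^j\mu\min_{i\le j}d_i$, and suppose that*

$$\omega(|u_j|)\ge D_j\quad\text{for all } j. \tag{9}$$

*Then some run with the model (8) has this record and converges to a nonstationary point. All its steps are exact solutions of the subproblems, all rejected steps increase $f$, and all accepted steps have ratio greater than $c_1$.*

*Proof.* Let $V=\sup_jD_j$, $v_j=V+\sum_{i\ge j}d_i$ and $y_j=(u_j,v_j)$. Take $\delta\in[d_j,D_j]$. A step with $\|s\|\le\delta$, $u_j+s_1\in J(u_j)$ and $s_2=-\delta$ minimizes both terms of (8) at $y_j$. Its predicted reduction is $2|u_j|+\delta$.

If $\delta>d_j$, take $s=(-\mathrm{sign}(u_j)\delta,-\delta)$. It is such a step by (9). Its actual reduction is $4|u_j|-\delta<0$, so it is rejected.

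If $\delta=d_j$, take $s=y_{j+1}-y_j$. Then $|s_1|\le2\mu d_j\le d_j$. The numbers $u_j$ and $u_{j+1}$ have opposite signs and $|u_{j+1}|\le D_j$, so $u_{j+1}\in J(u_j)$. The ratio is

$$1-\frac{2|u_{j+1}|}{2|u_j|+d_j}\ge1-2\mu>c_1 .$$

Finally, $y_j\to(0,V)$, which is not stationary. □

## 4 Convergence Analysis

Without strictness, steps may be rejected at arbitrarily small radii near a noncritical point. The analysis uses instead particular radii below which a stage cannot fall. Call $t>0$ *safe* for $z$ if

$$e(z,t/\rho_0)<(1-c_0)\,\tau\,\pi(z,t). \tag{10}$$

**Lemma 4.1** *Let Assumptions 2.1–2.3 hold.*

1. *Let $t$ be safe for $z$. A stage that starts at $z$ with a radius of at least $t$ ends in a success with a radius of at least $t$, and it reduces $f$ by at least $c_0\tau\pi(z,t)$.*
2. *Let $z$ be noncritical and $D>0$. There are $t\in(0,D]$, $\sigma>0$ and a neighborhood $U$ of $z$ such that, for all $z'\in U$, $t$ is safe for $z'$ and $\pi(z',t)\ge\sigma$.*

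*Proof.* 1. While the radius is at least $t$, (3) and (10) give $pred\ge\tau\pi(z,t)>0$, so the algorithm does not stop. The radius can fall below $t$ only after a rejection at some $\delta\in[t,t/\rho_0)$. At such a radius,
$$pred-ared=f(x+s)-m(z)(s)\le e(z,t/\rho_0)<(1-c_0)\,pred,$$
so the step is accepted. The bound on the reduction follows from $ared>c_0\,pred$.

2. There is $\eta>0$ such that $\pi(z,t)>\eta t$ for arbitrarily small $t$. Apply Assumption 2.3 with $\varepsilon=(1-c_0)\tau\rho_0\eta$, and fix such a $t\le\min\{D,\rho_0\bar\delta\}$. By Assumptions 2.2 and 2.3, every $z'$ near $z$ satisfies $\pi(z',t)>\eta t$ and $e(z',t/\rho_0)\le(1-c_0)\tau\eta t$. Take $\sigma=\eta t$. □

The second part of the next theorem is an argument by locally uniform decrease, in the manner of Polak [11].

**Theorem 4.2** *Let Assumptions 2.1–2.4 hold.*

1. *If a run has only finitely many successes, then its last iterate is critical.*
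2. *If $y_j\to x^*$ along a subsequence on which $\inf D_j>0$, then $x^*$ is critical.*

*Proof.* By Lemma 4.1, a stage that starts at a noncritical pair ends in a success. This proves part 1.

For part 2, pass to a further subsequence on which $z_j\to z^*=(x^*,p^*)\in Z$, and let $D>0$ be a lower bound for $D_j$ on it. If $z^*$ is not critical, Lemma 4.1 gives $f(y_j)-f(y_{j+1})\ge c_0\tau\sigma$ for infinitely many $j$. This is impossible, since $f(y_j)$ decreases to $f(x^*)$. □

From now on we consider runs with infinitely many successes. The sequences $\{x_k\}$ and $\{y_j\}$ then have the same accumulation points. The next lemma adapts the path length argument that is used in the smooth theory to pass from a lower limit to a limit [5, Theorem 6.4.6].

**Lemma 4.3** *Let Assumptions 2.1–2.5 hold, and let $x^*$ be a noncritical accumulation point. There are $\varepsilon,\eta,\hat\delta>0$ such that, with $K=\{x\in L_0\mid\|x-x^*\|\le\varepsilon\}$,*

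$$\pi(z,\delta)\ge\eta\min\{\delta,\hat\delta\}\quad\text{for all } z\in K\times P,\ \delta>0. \tag{11}$$

*Moreover, $\sum d_j<\infty$, $y_j\to x^*$ and $D_j\to0$.*

*Proof.* For each $p\in P$ choose $\eta_p>0$ and $\delta_p\in(0,1]$ with $\pi((x^*,p),\delta_p)>2\eta_p\delta_p$ and $\kappa\delta_p\le\eta_p$. The first inequality persists on an open neighborhood $U_p$ of $(x^*,p)$. On $U_p$, Assumption 2.5 gives $\pi(z,\delta)\ge\eta_p\delta$ for $\delta\le\delta_p$. Finitely many of the $U_p$ cover the compact set $\{x^*\}\times P$, and they cover $K\times P$ when $\varepsilon$ is small. Since $\pi$ is nondecreasing in $\delta$, (11) follows.

Thus, whenever $y_j\in K$,
$$f(y_j)-f(y_{j+1})\ge c_0\tau\eta\min\{d_j,\hat\delta\}.$$
Choose $N$ with $\|y_N-x^*\|\le\varepsilon/2$ and $f(y_N)-f(x^*)<c_0\tau\eta\min\{\hat\delta,\varepsilon/2\}$. If $y_N,\dots,y_j\in K$, then summing and using $f(y_{j+1})\ge f(x^*)$ gives
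$$\sum_{i=N}^j\min\{d_i,\hat\delta\}<\min\{\hat\delta,\varepsilon/2\}.$$
Hence $\sum_{i=N}^jd_i<\varepsilon/2$, and $y_{j+1}\in K$. By induction $\sum d_j<\infty$. Since $\|y_{j+1}-y_j\|\le d_j$, the whole sequence converges to $x^*$. Theorem 4.2 now forces $D_j\to0$. □

We come to the main convergence theorem.

**Theorem 4.4** *Let Assumptions 2.1–2.4 hold, and let $x^*$ be an accumulation point of a run.*

1. *If Assumption 2.5 holds and the record satisfies (R1), then $x^*$ is critical.*
2. *If the record satisfies (R2), then $x^*$ lies in the closure of the set of critical points.*

*For a regular problem, $x^*$ is stationary in both cases.*

*Proof.* Part 1 follows from Lemma 4.3.

For part 2, let $\varepsilon>0$ and choose $\beta\in(0,\limsup D_j)$ with $\Lambda(\beta)\le\varepsilon$. For each $j$, let $j'$ be the first index with $j'\ge j$ and $D_{j'}\ge\beta$. Then
$$\|y_{j'}-y_j\|\le\sum_{j\le i<j'}d_i\le\varepsilon.$$
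Let $y_j\to x^*$ along a subsequence. The corresponding points $y_{j'}$ have an accumulation point within $\varepsilon$ of $x^*$, and it is critical by Theorem 4.2. Since $\varepsilon$ was arbitrary, part 2 follows. The last statement is a consequence of Lemma 2.4. □

Both conditions are easy to enforce. Fix $\Delta>0$, and call stage $j$ a restart if we impose $D_j\ge\Delta$. Any infinite set of restarts gives (R1), however sparse it is and whatever the other radii are.

For (R2), fix positive numbers $\varepsilon_\nu\to0$ and any positive integers $N_\nu$. After the $\nu$-th restart, restart again as soon as the accepted radii add up to more than $\varepsilon_\nu$ or $N_\nu$ stages have passed. Take stage $0$ as the first restart. A block of stages with $D_j<\beta\le\Delta$ lies between two restarts $\nu$ and $\nu+1$, so its accepted radii sum to at most $\varepsilon_\nu+\beta$. The possible values of $\nu$ tend to infinity as $\beta\downarrow0$, which gives (R2).

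Neither condition can be weakened.

**Theorem 4.5** *Fix $c_0$, $\rho_0$, $\tau$ and $c_1\in(c_0,1)$, and let a record be given.*

1. *If it violates (R1), then it is the record of a run that converges to a nonstationary point, on a regular problem in $R^2$ with convex objective and convex models.*
2. *If it violates (R2), then it is the record of a bounded run with a nonstationary accumulation point, on a regular problem in $R^2$ with quadratic objective and models that are $C^\infty$ in $s$.*

*In both runs all subproblems are solved exactly, all rejected steps increase $f$, and all accepted steps have ratio greater than $c_1$.*

*Proof.* 1. We have $D_j\to0$ and $\sum d_j<\infty$. With $u_j$ as in Lemma 3.2, let
$$\omega_0(t)=\sup\{D_j\mid|u_j|\le t\},\qquad t>0.$$
This function is bounded and nondecreasing. It tends to $0$ with $t$, because no $u_j$ is zero and $D_j\to0$. Put $\omega(0)=0$ and $\omega(t)=t^{-1}\int_t^{2t}\omega_0$. Then $\omega$ is continuous and $\omega\ge\omega_0$, so (9) holds and Lemma 3.2 applies.

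2. We first find a bounded sequence $u_j\ge0$ with a positive accumulation point $\bar u$ and with

$$|u_{j+1}-u_j|\le d_j,\qquad u_jD_j\to0. \tag{12}$$

If $D_j\to0$, take $u_j=1$. Otherwise, since $\Lambda$ is nondecreasing, there is $\varepsilon>0$ with $\Lambda(\beta)>\varepsilon$ for all $\beta>0$. We can then choose successive disjoint finite blocks $I_1,I_2,\dots$ of consecutive indices with
$$\sum_{j\in I_\nu}d_j>\varepsilon,\qquad \max_{j\in I_\nu}D_j\to0 .$$
To obtain $I_\nu$, take $\beta$ below $1/\nu$ and below every $D_j$ up to the end of $I_{\nu-1}$. For $j\in I_\nu$ put
$$T_j=\sum_{i\in I_\nu,\ i<j}d_i,\qquad u_j=\max\{0,\min\{T_j,\varepsilon-T_j\}\},$$
and put $u_j=0$ outside the blocks. The function of $T_j$ used here is 1-Lipschitz and vanishes at $0$ and beyond $\varepsilon$. Hence (12) holds, and $\bar u=\varepsilon/2$ is an accumulation point.

Use the $l_\infty$ norm and let $f(u,v)=v(u+v)$. Choose a decreasing sequence $v_j>0$ recursively, so small that the points $y_j=(u_j,v_j)$ satisfy
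$$v_j\le d_j,\qquad v_j(1+D_j)\le2^{-j},\qquad f(y_{j+1})<f(y_j).$$
This is possible because $f(y_j)>0$. The point $(\bar u,0)$ is an accumulation point of $\{y_j\}$, and $\nabla f(\bar u,0)=(0,\bar u)\ne0$. Put
$$g_j=\nabla f(y_j),\quad \alpha_j=f(y_j)-f(y_{j+1}),\quad s_j^+=y_{j+1}-y_j,\quad s_j^-=(0,d_j/\rho_0).$$
Then $D_j\|g_j\|_1\to0$, $0<\alpha_j\to0$, $0<\|s_j^+\|\le d_j$, and $f(y_j+s_j^-)>f(y_j)$.

Choose $\eta_j\in(0,\|s_j^+\|)$ with $\eta_j\|g_j\|_1<\alpha_j$. Choose compactly supported $C^\infty$ functions $\zeta_j,\varphi_j^+,\varphi_j^-$ with values in $[0,1]$ as follows:

- $\zeta_j$ has support in $\{0<\|s\|<2D_j\}$ and equals $1$ on $\{\eta_j\le\|s\|\le D_j\}$.
- $\varphi_j^+$ and $\varphi_j^-$ have disjoint supports, contained in $\{\|s\|>\eta_j\}$ and $\{\|s\|>d_j\}$ respectively.
- $\varphi_j^\pm$ equals $1$ at $s_j^\pm$ and nowhere else.

The function
$$b_j(s)=\zeta_j(s)\,g_j^Ts+\alpha_j\varphi_j^+(s)+2\alpha_j\varphi_j^-(s)$$
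vanishes near $s=0$, and $\sup|b_j|\le2D_j\|g_j\|_1+2\alpha_j\to0$. We therefore obtain a regular problem by taking $P=\{0\}\cup\{2^{-j}\mid j\ge0\}$ and
$$m(x,0)(s)=f(x)+\nabla f(x)^Ts,\qquad m(x,2^{-j})(s)=m(x,0)(s)-b_j(s).$$

Let $z_j=(y_j,2^{-j})$. The reduction predicted at $z_j$ is less than $\alpha_j$ for $\|s\|\le\eta_j$. It equals $\alpha_j\varphi_j^+(s)+2\alpha_j\varphi_j^-(s)$ for $\eta_j\le\|s\|\le D_j$. For a radius in $[d_j/\rho_0,D_j]$, the unique solution of the subproblem is thus $s_j^-$, which is rejected. For the radius $d_j$ it is $s_j^+$, which is accepted with ratio $1$. □

**Remark.** If joint continuity is weakened to (D4), no choice of radii after successes can guarantee convergence. Let $f(x)=x$ on $R$, and take $P$ as in the last proof, with $m(x,0)(s)=x+s$. Once $D_j$ has been chosen, pick $d_j\le2^{-j}$ of the form $\rho_0^iD_j$. Put
$$m(x,2^{-j})(s)=x+s-3D_j\varphi_j(s),$$
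where $\varphi_j\ge0$ is smooth, has maximum $1$, and is supported in $(d_j,d_j/\rho_0)$. For fixed $s$, $\varphi_j(s)=0$ for large $j$, so (D1)–(D5) hold. At radii in $[d_j/\rho_0,D_j]$ the minimizers lie in the support of $\varphi_j$ and are rejected. At the radius $d_j$ the step $-d_j$ is accepted. The iterates converge, although $f$ has no stationary point.

We turn to rules that enlarge the radius without restarting it. What matters for them is how far apart the safe radii can be. Call $\psi:(0,t_0]\to(0,\infty)$ a *window function* for $K\subset L_0$ if $\psi(t)\to0$ as $t\downarrow0$ and, for every $z\in K\times P$ and $t\le t_0$, the interval $[t,\psi(t)]$ contains a radius that is safe for $z$.

The compactness argument in the next lemma is that of the uniform metastability principle; see Caicedo, Dueñez and Iovino [3].

**Lemma 4.6** *Let Assumptions 2.1–2.4 hold, and let $K\subset L_0$ be a nonempty compact set without critical points. Then $K$ has a window function. If the problem and $K$ are semialgebraic, we may take $\psi(t)=t^\theta$ for some $\theta>0$. If the problem is piecewise affine and $K$ is semilinear, we may take $\psi(t)=Ct$ for some $C$.*

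*Proof.* Define
$$\psi_0(t)=\sup_{z\in K\times P}\ \inf\{t'\ge t\mid t'\text{ is safe for }z\}\in[t,\infty].$$
Let $D>0$. By Lemma 4.1, finitely many neighborhoods cover $K\times P$, each with a common safe radius $t_i\le D$. Thus $\psi_0(t)\le D$ for $t\le\min_it_i$. It follows that $\psi_0(t)\to0$ as $t\downarrow0$, and $2\psi_0$ is a window function on a suitable interval.

The semialgebraic sets and the semilinear sets are each closed under Boolean operations and projections [7, Chapters 1 and 2]. Hence $\pi$, $e$, the set defined by (10), and $\psi_0$ near $0$ belong to the same class as the data. A semilinear function of one variable is affine on some interval $(0,t_0)$, and its limit at $0$ is here zero. This gives the last claim. A positive semialgebraic function is asymptotic to $ct^\nu$ as $t\downarrow0$, for some $c>0$ and rational $\nu$, by its Puiseux expansion [2]. Here $\nu>0$, and any $\theta\in(0,\nu)$ will do. □

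In the rest of the paper, $\gamma:(0,\infty)\to(0,\infty)$ is nondecreasing and $\gamma(t)\ge t$. A *$\gamma$-run* is a run with $D_{j+1}\ge\gamma(d_j)$ for all $j$.

**Lemma 4.7** *Let Assumptions 2.1–2.5 hold. Let $x^*$ be a noncritical accumulation point of a $\gamma$-run, and let $\psi$ be a window function for a neighborhood $K$ of $x^*$. Then $\gamma(t)<\psi(t)$ for all small $t$.*

*Proof.* By Lemma 4.3, $d_j\to0$ and there is $N$ with $y_j\in K$ for $j\ge N$. Suppose that $\gamma(t)\ge\psi(t)$ for some $t\le\min\{d_N,t_0\}$. If $j\ge N$ and $d_j\ge t$, then $D_{j+1}\ge\psi(t)$. The interval $[t,D_{j+1}]$ thus contains a radius that is safe for $z_{j+1}$, and Lemma 4.1 gives $d_{j+1}\ge t$. By induction $d_j\ge t$ for all $j\ge N$, a contradiction. □

**Theorem 4.8** *Fix $c_0$, $\rho_0$, $\tau$ and $\gamma$. Consider problems, of any dimension, that satisfy Assumptions 2.1–2.5. All accumulation points of all $\gamma$-runs are critical*

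1. *on every piecewise affine problem if and only if $\limsup_{t\downarrow0}\gamma(t)/t=\infty$;*
2. *on every semialgebraic problem if and only if $\limsup_{t\downarrow0}\gamma(t)/t^\theta=\infty$ for every $\theta>0$;*
3. *on every problem if and only if $\lim_{t\downarrow0}\gamma(t)>0$.*

*Each condition is already necessary for regular problems in $R^2$ with convex objective and convex models, and for runs with $D_{j+1}=\gamma(d_j)$.*

*If the upper limits in 1 and 2 are replaced by limits, then each of the three conditions implies, without Assumption 2.5, that all accumulation points lie in the closure of the set of critical points.*

*Proof. Sufficiency.* Let $x^*$ be a noncritical accumulation point. By (11), the set $K$ of Lemma 4.3 has no critical point. It is semilinear or semialgebraic along with the problem. Lemmas 4.6 and 4.7 then give, for small $t$, $\gamma(t)<Ct$ in case 1, $\gamma(t)<t^\theta$ in case 2, and $\gamma(t)<\psi(t)\to0$ in case 3. Each contradicts the stated condition.

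*Necessity.* If the condition in 1 or 2 fails, then $\gamma(t)\le Ct^\theta$ on some interval $(0,t_0]$ with $t_0\le1$. Here $\theta=1$ in case 1, and $\theta>0$ may be taken rational in case 2. In case 3 let $t_0=1$. In every case $\gamma(t)\to0$ as $t\downarrow0$.

Put $D_0=d_0=t_0$ and $D_{j+1}=\gamma(d_j)$. Let $d_{j+1}$ be the number of the form $\rho_0^iD_{j+1}$, with $i\ge0$ an integer, that lies in $(\rho_0^2d_j,\rho_0d_j]$. It exists because $D_{j+1}\ge d_j$. This record violates (R1), so Theorem 4.5 settles case 3.

In cases 1 and 2 we have $D_j\le C(d_j/\rho_0^2)^\theta$ for all $j\ge0$. In Lemma 3.2, $|u_j|=\mu d_j$. Hence (9) holds with
$$\omega(t)=C\big(t/(\mu\rho_0^2)\big)^\theta .$$
The problem of §3.3 is then piecewise affine in case 1 and semialgebraic in case 2. Lemma 3.2 supplies the run.

*The last statement.* We use the backward summation of [6, Lemma 4.2]. Let $x^*$ be an accumulation point, and suppose that $K=\{x\in L_0\mid\|x-x^*\|\le\varepsilon\}$ has no critical point. Take $\psi$ from Lemma 4.6. The hypothesis gives $t_1\in(0,\varepsilon/2)$ such that $\gamma(t)\ge\psi(2t)$ for all $t\le t_1$. By Lemma 4.1,
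$$y_{i+1}\in K\quad\Longrightarrow\quad d_{i+1}\ge2\min\{d_i,t_1\}.$$
Suppose that $\|y_j-x^*\|\le\varepsilon/2$ and $d_j<t_1$. Backward induction gives $d_i\le2^{i-j}d_j$, $\|y_i-y_j\|\le d_j$ and $y_i\in K$ for all $i\le j$. In particular $d_0\le2^{-j}t_1$, which is false for large $j$. Hence $D_j\ge d_j\ge t_1$ along a subsequence converging to $x^*$. By Theorem 4.2, $x^*$ is critical, a contradiction. □

For example, $\gamma(t)=t\log(3+1/t)$ satisfies the condition in 1 but not that in 2. The function $\gamma(t)=t+1/\log(2+1/t)$ satisfies the condition in 2 but not that in 3.

We can now settle the status of the classical rule. The second part of the next corollary recovers, for the basic algorithm, the known convergence result for strict models; compare [1, Theorem 1] and [12]. It shows that the case studies of [6] are not affected by the first part.

**Corollary 4.9**

1. *For every choice of $c_0,c_1,\rho_0,\rho_1,\tau$, there is a piecewise affine problem that satisfies (D1)–(D5), has convex objective, convex models and bounded level sets, and admits a run under rule (4) that converges to a nonstationary point.*
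2. *If Assumptions 2.1–2.5 hold, the models are strict, and $D_{j+1}\ge d_j$ for all $j$, then every accumulation point is critical.*

*Proof.* For part 1, use the run constructed in Theorem 4.8 for $\gamma(t)=\rho_1t$. Its accepted steps have ratio greater than $c_1$, so it obeys (4).

For part 2, let $x^*$ be a noncritical accumulation point and take $K$ from Lemma 4.3. By strictness and compactness, $e(z,t/\rho_0)=o(t)$ uniformly on $K\times P$. By (11), all small radii are safe on $K\times P$, so $\psi(t)=t$ is a window function. This contradicts Lemma 4.7 with $\gamma(t)=t$. □

For minimax problems the window function can be computed, with no algebraic assumption on the $f_i$. Let $\chi(x)=\max_{\|\xi\|\le1}[-f'(x;\xi)]$, which vanishes exactly at the stationary points.

**Corollary 4.10** *Let $x^*$ be an accumulation point of a $\gamma$-run with the model (6). If $\limsup_{t\downarrow0}\gamma(t)/t=\infty$, then $x^*$ is stationary. If $\gamma(t)=\rho_1t$ with $\rho_1\ge1$, then*

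$$\chi(x^*)\le\frac{2(W-1)\max_i\|\nabla f_i(x^*)\|_*}{(1-c_0)\,\tau\rho_0}\;\rho_1^{-1/(q-1)} .$$

*Proof.* Suppose that $\chi(x^*)>0$, and let the unit vector $\xi$ attain it. Fix $0<\eta<\eta'<\chi(x^*)$ and $L>\max_i\|\nabla f_i(x^*)\|_*$.

The indices active at $x^*$ satisfy $\nabla f_i(x^*)^T\xi\le-\chi(x^*)$. The other gaps are bounded away from zero near $x^*$. Taking $s=t\xi$ in (6), we obtain a compact neighborhood $K$ of $x^*$ such that $\pi(z,t)\ge\eta't$ on $K\times P$ for all small $t$. We may also assume that $\|\nabla f_i\|_*\le L$ on $K$.

By (7) and (10), there is $\bar t>0$ with the following property. If $t\le\bar t$ is not safe for $z\in K\times P$, then some $i$ satisfies
$$a_i(x)\le2Lt/\rho_0,\qquad (W-1)a_i(x)\ge(1-c_0)\tau\eta t .$$
This means that $a_i(x)>0$ and $t_i\le t\le Qt_i$, where
$$t_i=\frac{\rho_0a_i(x)}{2L},\qquad Q=\frac{2L(W-1)}{(1-c_0)\tau\rho_0\eta}.$$

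At most $q-1$ gaps are positive. If $Q<1$, every $t\le\bar t$ is safe. Otherwise the unsafe radii below $\bar t$ have measure at most $(q-1)\log Q$ with respect to $dt/t$. In both cases $\psi(t)=Ct$ is a window function for $K$ whenever $C\ge1$ and $C>Q^{q-1}$.

Lemma 4.7 now proves the first claim. For $\gamma(t)=\rho_1t$ it gives $\rho_1\le Q^{q-1}$. Letting $\eta\uparrow\chi(x^*)$ and $L\downarrow\max_i\|\nabla f_i(x^*)\|_*$ proves the second. □

## 5 Conclusions

For regular problems, the pointwise accuracy proposed by Dennis, Li and Tapia does support a global convergence theory, provided that the radius update is changed. Conditions (R1) and (R2) identify exactly the records that guarantee stationarity, with and without convexity of the models. Under Assumption 2.5, arbitrarily rare restarts suffice. Under the same assumption, Theorem 4.8 gives the exact amount of expansion that can replace restarts on piecewise affine and on semialgebraic problems.

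The necessity statements concern whole classes of problems; a particular problem may need less, as strict models show. We have kept a compact parameter set and a model that stays fixed during rejections. The cutting plane models of [1, 10] and the radius-dependent models of [4] are therefore outside the present framework. We have not determined whether the full limits in the last part of Theorem 4.8 are necessary when Assumption 2.5 is dropped.
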